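# When Multiple Imputation Can Be Valid under Informative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing survey items can be imputed from a sampling-weighted pseudo posterior distribution and the completed files analyzed by Rubin's rules. We determine when *any* imputation procedure makes these rules valid for all bounded survey-weighted totals. We consider stratified designs with independent primary units of bounded total weight, finitely many imputation classes, one possibly multivariate item missing at random in the population, and models defined by finitely many smooth moment restrictions. Validity means asymptotic coverage under local alternatives, with between-imputation variance of order $1/n$. A valid procedure exists if and only if a convex order relation holds between the design information of respondents and nonrespondents. When it holds, a hot deck built from a martingale coupling, fitted on a vanishing fraction of the sample, gives asymptotically exact intervals as the number of files grows. When it fails, every procedure with between-imputation variance $L/n$ loses coverage of order $1/L$, and this order is sharp for large $L$. For a class of strongly informative stratified designs with an unrestricted model, validity is possible only if the response rate of each class is the same in every stratum.

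## 1. Introduction

Savitsky & Srivastava (2016) developed the Generalized Wasserstein pseudo posterior (GWPP) to impute missing items in a large, informatively sampled survey on a production schedule. Their method fits the weighted pseudo posterior of Savitsky & Toth (2016) on subsets, combines the fits, and draws the missing values from the fitted population model. They study contraction of the combined distribution. A user of the imputed files needs more: the usual survey estimates, combined by the rules of Rubin (1987), should give correct intervals.

Whether this is achievable has long been debated. Fay (1992), Kott (1995), Binder & Sun (1996) and Kim et al. (2006) found Rubin's variance estimator to be biased for various imputers and analyses. Meng (1994) and Xie & Meng (2017) relate such failures to a mismatch between imputer and analyst. Rubin (1996) advises putting the design into the imputation model, which can bias point estimates when items are missing at random in the population rather than in the sample (Berg et al. 2016). Kim & Yang (2017) give an imputation method for parametric inference under informative sampling. Williams & Savitsky (2021) and Morikawa et al. (2026) calibrate the spread of survey-weighted posteriors, while Robins & Wang (2000) and Yang & Kim (2016) replace Rubin's formula.

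The negative results known to us concern particular imputers, so they leave open whether a better imputer could always succeed. We answer this question for stratified samples of independent primary units with finitely many imputation classes, under conditions (A1)–(A4) below.

The answer rests on one observation. Adding a fully observed variable to an analysis does not change the between-imputation variance. The covariance between an imputed total and a fully observed total must therefore be correct *within* the completed files. This prescribes how imputed values must be associated with the design among nonrespondents, and the prescription can be met exactly when a certain martingale coupling exists. We turn the coupling into an imputation procedure, and we show that no procedure, Bayesian or otherwise, can compensate for its absence.

## 2. Motivating Problem: Imputation in an Establishment Survey

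The Current Employment Statistics survey studied by Savitsky & Srivastava (2016) is stratified partly by size, and larger establishments are sampled at higher rates. In their data, total employment is almost always reported, while the number of production workers is missing in nearly half of the records.

Consider a simplified version. Establishments are drawn by simple random sampling within strata $h$. A class $x$ is always observed, and an item $y$ is observed when $r=1$. With an unrestricted model and a nondegeneracy condition on the strata, Corollary 5.1 shows that valid multiple imputation exists if and only if the population proportions satisfy

$$\Pr(h\mid x,r=1)-\Pr(h\mid x,y,r=1)\le \Pr(h\mid x,r=0).$$

Suppose that, within a class, one stratum holds half of all respondents but a tenth of those with large $y$. It must then hold at least 40% of the nonrespondents. No choice of prior, posterior adjustment or computing budget removes this requirement.

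Section 3 introduces the criterion and the procedure. Section 4 states the main results, Section 5 applies them to two common designs, and Section 6 discusses limitations. Proofs and enabling lemmas are in the Appendix.

## 3. Imputation by Martingale Coupling

### 3.1 Preliminaries: The Sample and Rubin's Rules

Stratum $h=1,\dots,H$ contributes $n_h$ primary sampling units (PSUs) with law $P_h$. Put $P=(P_1,\dots,P_H)$, $n=\sum_h n_h$ and $\lambda_h=\lim n_h/n$. A PSU is a finite list of records $(w,x,r,ry)$. Here $w/n_h>0$ is the sampling weight, $x\in\{1,\dots,A\}$ is the class, and $y\in\mathbb R^d$ is observed when $r=1$.

If $f$ assigns a number to each record, let $t_{hi}(f)$ be the sum of $wf$ over PSU $i$ of stratum $h$, with stratum average $\bar t_h(f)$. The standard estimators of a total and of a covariance between totals are

$$\hat\mu(f)=\sum_h\bar t_h(f),\qquad \hat v(f,f')=\sum_h\frac{\sum_i\{t_{hi}(f)-\bar t_h(f)\}\{t_{hi}(f')-\bar t_h(f')\}}{n_h(n_h-1)}.$$

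The limits of $\hat\mu$ and $n\hat v$ are

$$\mu(f)=\sum_hE\,t_{h1}(f),\qquad \Sigma(f,f')=\sum_h\lambda_h^{-1}\operatorname{cov}\{t_{h1}(f),t_{h1}(f')\}.$$

We omit a repeated argument. When the PSU totals $t_{hi}(1)$ are bounded, the Cauchy–Schwarz inequality gives

$$n\hat v(f)\le C\hat\mu(f^2),\qquad \Sigma(f)\le C\mu(f^2).\tag{1}$$

The measure $\mu$ describes the population. Let $\mu_{a1}$ and $\mu_{a0}$ be its masses on the respondents and nonrespondents of class $a$. Let $P_{a1},P_{a0}$ be the corresponding conditional laws, with expectations $E_{a1},E_{a0}$, and put $\bar r_a=\mu_{a1}/(\mu_{a0}+\mu_{a1})$.

If $y$ is missing at random in the population, the total of a bounded measurable $f(x,y)$ is

$$\tau(f)=\sum_a(\mu_{a0}+\mu_{a1})\bar f_a,\qquad \bar f_a=E_{a1}f.\tag{2}$$

Its plug-in estimator satisfies $\hat\tau(f)-\tau(f)=(\hat\mu-\mu)(\zeta_f)+O_P(n^{-1})$, where

$$\zeta_f=\bar f_x+r(f-\bar f_x)/\bar r_x.$$

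An *imputation procedure* is any randomized rule that produces $M\ge2$ completed files, leaving observed values and weights unchanged. On file $j$, the analyst evaluates $\hat\mu$ and $\hat v$ to obtain $\hat\tau_j(f)$ and $\hat v_j(f)$. Let $\bar\tau(f)$ and $\bar W(f)$ be their averages over files, and let $B(f)$ be the sample variance of the $\hat\tau_j(f)$. Rubin's interval at a fixed level $1-\alpha\in(0,1)$ is

$$\bar\tau(f)\pm z\,T(f)^{1/2},\qquad T=\bar W+(1+M^{-1})B,\qquad z=\Phi^{-1}(1-\alpha/2).\tag{3}$$

### 3.2 Preliminaries: The Design Score and Convex Order

Let $\chi=(1_1,\dots,1_A)$ be the vector of class indicators. We identify $g\in\mathbb R^A$ with the function $g^\top\chi$ of $x$. Give every record of PSU $(h,i)$ the *design score*

$$\omega=\lambda_h^{-1}\{t_{hi}(\chi)-E\,t_{h1}(\chi)\}\in\mathbb R^A.$$

Then $\Sigma(f,g)=\mu(f\,g^\top\omega)$. If $f^*$ denotes $f$ with its missing values filled in, it follows that

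$$\mu\{(f^*-\zeta_f)\omega\}=\sum_a\mu_{a0}\big[E_{a0}\{(f^*-\bar f_a)\omega\}-\operatorname{cov}_{a1}(f,\omega)\big].\tag{4}$$

This is the error in the within-file covariance between the total of $f$ and the class totals.

The imputer may know a model, written as $k\ge0$ restrictions $R\{\mu(\varphi)\}=0$. Put

$$\rho=R'\{\mu(\varphi)\}\varphi,\qquad \Gamma=\Sigma(\rho,\chi)\in\mathbb R^{k\times A},\qquad \mathcal G=\ker\Gamma.$$

Thus $\mathcal G$ indexes the fully observed totals whose estimators the model cannot improve. Let $\Pi$ be the orthogonal projection on $\mathcal G$, so that $\Pi=I$ when $k=0$. Define

$$U_a=\Pi\{E_{a1}(\omega\mid y)-E_{a1}\omega\}\ \text{ under }P_{a1},\qquad V_a=\Pi\{\omega-E_{a0}\omega\}\ \text{ under }P_{a0}.$$

The vector $U_a$ measures how informative the design is about $y$. The vector $V_a$ measures how much the design varies among nonrespondents. Our criterion is

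$$E\psi(U_a)\le E\psi(V_a)\quad\text{for every class }a\text{ and every convex }\psi:\mathbb R^A\to\mathbb R.\tag{C}$$

By Strassen (1965), integrable random vectors $U,V$ satisfy these inequalities if and only if they can be coupled so that $E(V\mid U)=U$.

### 3.3 The Martingale Hot Deck

The procedure has an inflation parameter $\Lambda\ge0$, equal to zero unless stated otherwise. Its last step draws on the weighted hot deck of Rao & Shao (1992) and on the idea of balanced imputation (Chauvet et al. 2011).

**Step 1: Divide.** Without looking at the data, split the PSUs of each stratum into $K$ subsets of nearly equal size. Call the first subset the *pilot*, let $m$ be its size, and put $J=\lfloor\log m\rfloor$. A tilde denotes evaluation at the empirical law of the pilot, with $n_h/n$ in place of $\lambda_h$.

Fix a strictly refining sequence of finite partitions that generates the Borel sets of $\mathbb R^d$, and take the finest with at most $J$ sets. In each class, merge the sets whose pilot respondent mass is below $J^{-2}$ into the heaviest set. The resulting class–set pairs are the *cells* $c$. For a function $f$ of the cell, let $f^\circ$ be $f$ minus its pilot respondent class means, and put $\|f\|^2=\sum_a\tilde E_{a1}f^2$.

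The *type* $o$ of a nonrespondent consists of its class, its stratum, and the cube containing $t_{hi}(\chi)$ in a grid of side $J^{-4}$.

Obtain $\tilde\Gamma$ from $\tilde\Sigma(\tilde\rho,\chi)$ by setting singular values below $m^{-1/4}$ to zero. Let $\tilde\Pi$ project on its kernel.

**Step 2: Couple.** A kernel $q(c\mid o)$ assigns each nonrespondent, independently, to a cell of its class. Write $f^q$ for the resulting completion of a cell function, and put $D_q(f)=\Sigma(f^q-\zeta_f,\chi)$, which is given by (4). Choose $q$ by the linear program

$$\text{minimize }\sum_c|\tilde\Pi\tilde D_q(1_c)|_1\quad\text{subject to}\quad \tilde E_{a0}\,q(c\mid o)=\tilde P_{a1}(c)\ \text{ for all }a,c.\tag{5}$$

The choice $q(c\mid o)=\tilde P_{a1}(c)$ is always feasible.

**Step 3: Match the variance.** With $+$ denoting the Moore–Penrose inverse, set

$$\ell(f)=(\tilde\Gamma^\top)^+\tilde D_q(f),\qquad \mathcal V(f)=\tilde\Sigma\{\tilde\zeta_f+\ell(f)^\top\tilde\rho\},\qquad \mathcal W(f)=\tilde\Sigma(f^q).$$

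On centered cell functions, split the quadratic form $\mathcal V-\mathcal W$ into its positive and negative spectral parts $Q_+-Q_-$ relative to $\|\cdot\|$. Extend these by $Q_\pm(f)=Q_\pm(f^\circ)$. Draw independent centered Gaussian vectors $\xi_0,\dots,\xi_M$, indexed by cells, with

$$\operatorname{var}(\xi_0^\top f)=Q_-(f),\qquad \operatorname{var}(\xi_j^\top f)=Q_+(f)+\Lambda\|f^\circ\|^2\quad(j\ge1).$$

**Step 4: Impute.** In file $j$, the target nonrespondent weight of a cell $c$ in class $a$ is

$$s_j(c)=\hat\mu_{a0}\hat P_{a1}(c)+\ell(1_c)^\top R\{\hat\mu(\varphi)\}+n^{-1/2}\{\xi_0(c)+\xi_j(c)\}.\tag{6}$$

These targets sum to $\hat\mu_{a0}$ over the class, because $\ell(1_a)=0$ and $1_a^\circ=0$.

Draw a provisional cell $c'$ from $q$ for each nonrespondent, and let $s_j'(c)$ be the resulting total weight in $c$. Keep $c'$ with probability $\min\{1,s_j(c')/s'_j(c')\}$. Otherwise redraw within the class, with probabilities proportional to $(s_j-s_j')_+$. Finally, copy $y$ from a respondent in the chosen cell, selected with probability proportional to sampling weight. All these draws are made independently across records.

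If a quantity is undefined or a target is negative, impute arbitrarily. This event has probability tending to zero.

All optimization uses the pilot alone. The full sample enters through donor draws and through weighted sums that add across the $K$ subsets.

## 4. Existence of Valid Imputation Procedures

### 4.1 Setup

A *local sequence* at $P$ is a sequence $P_n$ in the model with $\max_h\|dP_{n,h}/dP_h-1\|_\infty=O(n^{-1/2})$. Requiring coverage along local sequences excludes procedures that work only because they have been given the true totals. A bounded $f(x,y)$ is *nondegenerate* if $\inf_{b\in\mathbb R^k}\Sigma(\zeta_f+b^\top\rho)>0$.

The *deficit* of a procedure is the smallest $\delta\ge0$ such that

$$\liminf_n\ \Pr\nolimits_{P_n}\{\text{interval (3) contains }\tau_{P_n}(f)\}\ge1-\alpha-\delta$$

for all nondegenerate $f$ and all local sequences.

The procedure has *budget* $L$ if $\limsup_nE_{P_n}\min\{nB(f),u\}\le L$ for all $|f|\le1$, all $u>0$ and all local sequences. This holds whenever $E\,B(f)\le L/n$ for all $|f|\le1$.

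A procedure is *valid at $P$* if it has zero deficit and a finite budget. Conservative intervals therefore count as valid.

### 4.2 Main Results

We use four conditions.

**(A1)** (Design) The PSUs are independent, and identically distributed within strata. Also $t_{hi}(1)\le\gamma<\infty$ and $n_h/n=\lambda_h+O(n^{-1/2})$, with $\lambda_h>0$. The numbers $H$ and $A$ are fixed.

**(A2)** (Response) $\mu_{a0}>0$ and $\mu_{a1}>0$ for every class.

**(A3)** (Missing at random) In the population, $r$ and $y$ are independent given $x$, so that the estimand is (2).

**(A4)** (Model) The model consists of all laws satisfying (A1), (A2) and $R\{\mu(\varphi)\}=0$. Here $\varphi$ is a bounded, finite-dimensional function of $(x,r,ry)$. At $P$, the map $R$ is twice continuously differentiable near $\mu(\varphi)$, and $\Sigma(\rho,\rho)$ is nonsingular.

Condition (A1) covers stratified multistage sampling in which PSUs are selected with replacement and subsampled independently. It also covers superpopulation inference from stratified simple random samples without replacement, when population PSUs are independent and identically distributed within strata of fixed size. Weights may depend on $y$, and dependence within a PSU is unrestricted. Condition (A4) includes the unrestricted model, $k=0$, and smooth regression models for the class means of a bounded item.

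A *population-model procedure* draws the missing values of each file independently, given the data and a parameter draw, from laws that depend on the record only through $x$. Predictive imputation from a model for $y$ given $x$ has this form. This is so whether the parameter comes from a pseudo posterior, a variance-adjusted pseudo posterior or the GWPP.

**Theorem 4.1.** *Suppose (A1)–(A4) hold.*

*(i) If (C) fails at $P$, there is $c>0$ such that, for every $L\ge0$, every imputation procedure with budget $L$ has deficit at least $c/(1+L)$.*

*(ii) For population-model procedures, the same conclusion holds as soon as some $U_a$ is not almost surely zero.*

The theorem allows any number of files and any dependence among them. It even allows a procedure designed with knowledge of $P$. The proof applies unchanged, with a different $c$, if $T$ is replaced by $\bar W+\kappa B$ for any fixed $\kappa\ge0$.

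Our second result shows that (C) is the only obstruction and that the order of the lower bound is correct.

**Theorem 4.2.** *Suppose (A1)–(A4) hold, $K\to\infty$, $n/K\to\infty$ and $2\le M\le n$. The martingale hot deck has budget $C(1+\Lambda)$, where $C$ does not depend on $\Lambda$. Moreover:*

*(i) If (C) holds, $\Lambda=0$ and $M\to\infty$, then for every nondegenerate $f$ and every local sequence,*

$$\{\bar\tau(f)-\tau_{P_n}(f)\}/T(f)^{1/2}\rightsquigarrow N(0,1).$$

*(ii) If (C) holds, $\Lambda=0$ and $M$ is fixed, then for every bounded $f$ there are functions $W_n,B_n\ge0$ of the pilot with the following property. Along every local sequence, $n\hat v_j(f)-W_n\to0$ in probability. The conditional law of $[\sqrt n\{\hat\tau_j(f)-\tau_{P_n}(f)\}]_{j\le M}$ given the pilot is within Prokhorov distance $o_P(1)$ of the law of $(X_0+X_j)_{j\le M}$, where $X_0\sim N(0,W_n+B_n)$ and $X_1,\dots,X_M\sim N(0,B_n)$ are independent.*

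*(iii) Whether or not (C) holds, if $M\to\infty$, the deficit is at most $C/\Lambda$ for every sufficiently large fixed $\Lambda$.*

Part (ii) is the joint law on which Rubin's finite-$M$ approximations are based. The procedure does not depend on $P$ or on the analysis $f$.

**Corollary 4.3.** *Under (A1)–(A4), a procedure valid at $P$ exists if and only if (C) holds at $P$. A single procedure is asymptotically exact at all such $P$. If (C) fails, the infimum of the deficit over procedures with budget $L$ is of exact order $1/L$ as $L\to\infty$.*

In particular, whenever conservative inference is possible with a finite budget, asymptotically exact inference is possible too.

Condition (C) holds if every $U_a=0$. By Jensen's inequality, it also holds if $\omega$ has the same law among the respondents and nonrespondents of each class. Failure thus requires both an informative design and nonresponse related to that design.

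## 5. Application to Two Common Designs

### 5.1 Stratified Simple Random Sampling

Let each PSU be a single record, with $w=w_h$ constant in stratum $h$. Let $\nu_h\in\mathbb R^A$ be the class distribution in that stratum, and let $e_a$ be the $a$th unit vector.

**Corollary 5.1.** *Assume (A1)–(A4) with $k=0$. Suppose that, for each $a$, the $H$ vectors $(w_h/\lambda_h)(e_a-\nu_h)$ are affinely independent. A valid procedure exists if and only if*

$$P_{a1}(h)-P_{a1}(h\mid y)\le P_{a0}(h)\quad\text{for all }a,h\text{ and }P_{a1}\text{-almost all }y.\tag{7}$$

*If also $\operatorname{ess\,inf}_yP_{a1}(h\mid y)=0$ for all $a,h$, a valid procedure exists if and only if each class has the same response rate in all strata where it occurs.*

For example, take two strata with different sampling fractions and the same mix of two classes. Within each class, let the respondents' $y$ be normal, with a common variance and different means in the two strata. Both hypotheses of the corollary hold. Any difference in a class's response rate between the strata then makes valid multiple imputation impossible.

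### 5.2 Unequal Probability Sampling

Let $H=1$ and let each PSU be a single record, as in with-replacement sampling proportional to size. Put $\bar w_{a1}=E_{a1}w$ and $\bar w_{a0}=E_{a0}w$.

**Corollary 5.2.** *Assume (A1)–(A4).*

*(i) If $k=0$, a valid procedure exists if and only if, in every class, $E_{a1}(w\mid y)-\bar w_{a1}$ under $P_{a1}$ is below $w-\bar w_{a0}$ under $P_{a0}$ in convex order.*

*(ii) The criterion is the same if $y$ is binary, the model is a logistic regression with an intercept, and $\operatorname{cov}_{a1}(w,y)\neq0$ for every $a$.*

*(iii) Suppose $k=0$, the criterion holds, and $E_{a1}(w\mid y)\ge\bar r_a(\bar w_{a0}-\bar w_{a1})$ almost surely in every class. Then the procedure of Theorem 4.2(i) satisfies $\bar\tau(f)=\hat\tau(f)+o_P(n^{-1/2})$ for every bounded $f$.*

By (ii), a correctly specified parametric model need not remove the obstruction. Under (iii), exact inference costs no precision, since $\hat\tau$ is efficient in the unrestricted model. The last hypothesis of (iii) is automatic when nonrespondents have the smaller mean weight.

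## 6. Concluding Remarks

Contraction of a pseudo posterior, even with a corrected variance, does not ensure that the files imputed from it can be analyzed by Rubin's rules. In our setting, whenever some $U_a\ne0$, the imputations cannot be drawn from the population model alone. Condition (C) decides whether any other way of drawing them will do. When it fails, an agency must accept a coverage loss, give up a finite budget, restrict the analyses, or supply another variance estimator.

Our results are asymptotic and hold for each fixed analysis. They do not cover continuous covariates, several missingness patterns, finite population corrections, or models with infinitely many restrictions. In particular, they do not apply directly to the negative binomial regression fitted by Savitsky & Srivastava (2016). We prove efficiency only in Corollary 5.2(iii). The tuning in Section 3.3 was chosen for the proofs, and we have not studied its finite-sample performance.

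## Appendix A. Proof of Theorem 4.1

If $\Sigma(g)=0$, then $g^\top\omega=0$ almost surely. Choose a $\Sigma$-orthonormal basis $g_1,\dots,g_p$ of a complement of these null vectors in $\mathcal G$. Under either hypothesis, $p\ge1$. By Lemma D.1, it suffices to find bounded $f_0,\dots,f_p$ and $\eta>0$, not depending on the procedure, such that under $P$

$$\bar\tau(f_0)-\tau(f_0)+\sum_{l=1}^p\{n\bar W(f_l,g_l)-\Sigma(\zeta_{f_l},g_l)\}\le-\eta+o_P(1).\tag{8}$$

Fix a class $a$ and bounded functions $\beta_0,\dots,\beta_p$ of $y$. Put $\beta=\sum_{l\ge1}\beta_lg_l$ and

$$f_l=1_a\beta_l\quad(l\ge1),\qquad f_0=1_a(\beta_0-\beta^\top E_{a0}\omega).$$

For any completion $f^*$ we have $n\hat v(f^*,g)=\hat\mu(f^*g^\top\hat\omega)$, where $\hat\omega=n\{t_{hi}(\chi)-\bar t_h(\chi)\}/(n_h-1)$. Since $\max|\hat\omega-\omega|=o_P(1)$, we may replace $\hat\omega$ by $\omega$, uniformly over imputed values.

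Apply the law of large numbers to the respondents and compute as in (4). With $y_j^*$ the imputed value in file $j$, the left side of (8) equals

$$\frac1M\sum_j\hat\mu\big[(1-r)1_a\{\beta_0(y_j^*)+\beta(y_j^*)^\top V_a\}\big]-\mu_{a0}E_{a1}\{\beta_0(y)+\beta(y)^\top U_a\}+o_P(1).\tag{9}$$

(i) Choose $a$ and a convex $\psi$ with $E\psi(U_a)>E\psi(V_a)$. Both vectors are bounded, so we may take $\psi$ to be a maximum of finitely many affine functions. Both lie in $\mathcal G$ and are orthogonal to the null vectors, so the slopes may be taken in the span of $g_1,\dots,g_p$.

Let $\beta_0(y)$ and $\beta(y)$ be the intercept and slope of the first affine function attaining the maximum at $U_a(y)$. The expectation in (9) is then $E\psi(U_a)$. Whatever value is imputed,

$$\beta_0(y_j^*)+\beta(y_j^*)^\top V_a\le\psi(V_a).$$

The first term of (9) is therefore at most $\mu_{a0}E\psi(V_a)+o_P(1)$. This gives (8) with $\eta=\mu_{a0}\{E\psi(U_a)-E\psi(V_a)\}$.

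(ii) Choose $a$ with $U_a\neq0$, and take $\beta_0=0$ and $\beta_l=g_l^\top U_a$. Condition on the data and the parameter draw of file $j$. The $j$th summand in (9) has variance $O(n^{-1})$. Its mean is a bounded linear combination of the coordinates of $\hat\mu\{(1-r)1_aV_a\}$, which tends to zero in $L^1$. Hence the first term of (9) is $o_P(1)$, and (8) holds with $\eta=\mu_{a0}\sum_lE(g_l^\top U_a)^2>0$. ∎

## Appendix B. Proof of Theorem 4.2

Fix a bounded $f$. Let $f_J$ and $\hat f$ be its respondent cell means under $\mu$ and $\hat\mu$. Put

$$W_n=\mathcal W(f_J),\qquad B_n=Q_+(f_J)+\Lambda\|f_J^\circ\|^2,\qquad \sigma_n^2=\mathcal V(f_J)+Q_-(f_J).$$

We first work under $P$.

**The targets are nearly met by the provisional draws.** By Lemma D.2(c) and $M\le n$, the last two terms of (6) are $O_P\{(\log n/n)^{1/2}\}$, uniformly in $j$ and $c$. By Lemma D.2(a), the first term is at least a constant multiple of $J^{-2}$ with probability tending to one. We may therefore assume that $0\le s_j(c)\le2\hat\mu_{a0}\hat P_{a1}(c)$ for all $j,c$.

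Given the data, $s_j'(c)$ has mean $\hat\mu\{(1-r)q(c\mid o)\}$ and variance $O(n^{-1})$. The constraint in (5) and Lemma D.2(a) then give

$$\max_jE(|s_j-s_j'|_1\mid\text{data},\xi)=o_P(1).$$

Given the provisional cells, the expected redrawn weight is $|s_j-s_j'|_1/2$, and the expected final weight in $c$ is exactly $s_j(c)$.

Let $f_j^*$ be the completed $f$ in file $j$, and put $\epsilon_j=\hat\mu[\{f_j^*-f_J(c')\}^2]$, where $c'$ is the actual cell for a respondent. The preceding bounds and Lemma D.2(d) yield

$$\max_jE(\epsilon_j\mid\text{data},\xi)\le C\hat\mu\{r(f-f_J)^2\}+o_P(1)=o_P(1).\tag{10}$$

**Within-file variance.** By (1), $|n\hat v_j(f)-n\hat v\{f_J(c')\}|\le C\epsilon_j^{1/2}$. Given the pilot, the other PSUs and their provisional cells are independent, and identically distributed within strata. Their totals are bounded, and the pilot is a vanishing fraction of the sample. Thus

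$$n\hat v\{f_J(c')\}=\Sigma(f_J^q)+o_P(1)=W_n+o_P(1),$$

by Lemma D.2(a). These quantities are bounded and the files are exchangeable, so also $n\bar W(f)=W_n+o_P(1)$.

**Point estimates.** Given the data, $\xi$ and the provisional cells, the final imputations are independent. The conditional variance of $\hat\tau_j(f)$ is at most $C/n$ times the conditional mean of $\epsilon_j$. The conditional mean of $\hat\tau_j(f)$ is

$$\hat\mu(rf)+\sum_cs_j(c)\hat f(c)=\hat\tau(f)+\ell(\hat f)^\top R\{\hat\mu(\varphi)\}+n^{-1/2}(\xi_0+\xi_j)^\top\hat f.$$

Now $R\{\hat\mu(\varphi)\}=(\hat\mu-\mu)(\rho)+O_P(n^{-1})$, and Lemma D.2(c),(d) allow $\hat f$ to be replaced by $f_J$. With (10), we obtain

$$\sqrt n\{\hat\tau_j(f)-\tau(f)\}=G_n+\xi_0^\top f_J+\xi_j^\top f_J+d_j,\qquad \frac1M\sum_jd_j^2=o_P(1),\tag{11}$$

where $G_n=\sqrt n(\hat\mu-\mu)\{\zeta_f+\ell(f_J)^\top\rho\}$.

Removing the centered pilot terms from $G_n$ changes it by $O_P(K^{-1/2})$. By the central limit theorem, what remains is asymptotically normal given the pilot, and it is conditionally independent of the $\xi_j$. Its variance is

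$$\Sigma\{\zeta_f+\ell(f_J)^\top\rho\}+o_P(1)=\mathcal V(f_J)+o_P(1),$$

by (1) and Lemma D.2. Hence $G_n+\xi_0^\top f_J$ is conditionally asymptotically $N(0,\sigma_n^2)$. For nondegenerate $f$, the variance $\sigma_n^2$ is bounded away from zero with probability tending to one.

**Local sequences.** The likelihood ratio of the sample under a local sequence has a bounded second moment under $P$. All $o_P(1)$ statements therefore remain true under $P_n$. Taylor expansion gives

$$\tau_{P_n}(f)-\tau(f)=(\mu_{P_n}-\mu)(\zeta_f)+O(n^{-1}),\qquad(\mu_{P_n}-\mu)(\rho)=O(n^{-1}).$$

So (11) holds with $\tau_{P_n}$ and $\mu_{P_n}$ as centerings, and the Lindeberg theorem gives the same normal approximation.

**The budget.** By (11), $nB(f)$ differs by $o_P(1)$ from the sample variance of $M$ conditionally independent $N(0,B_n)$ variables. For $|f|\le1$, Lemma D.2(c) gives $B_n\le C(1+\Lambda)$ with probability tending to one. This proves the budget bound. If $M\to\infty$, it also follows that $nT(f)=W_n+B_n+o_P(1)$.

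**Parts (i) and (ii).** Under (C) and $\Lambda=0$, Lemmas D.2(c) and D.3 give $\sigma_n^2=W_n+B_n+o_P(1)$. Both claims now follow from (11).

**Part (iii).** Write $g=f_J-f_J^\circ$. Every null vector of $\Sigma$ in $\mathbb R^A$ lies in $\mathcal G$ and is fixed by $\Pi$. Hence $\Sigma(\Pi g')\le C\Sigma(g')$ for all $g'\in\mathbb R^A$. By the Cauchy–Schwarz inequality and Lemma D.2,

$$|g^\top\tilde\Pi\tilde D_q(f_J)|\le C\|f_J^\circ\|\,\tilde\Sigma(g)^{1/2}+o_P(1)\le C_1\|f_J^\circ\|\,(W_n^{1/2}+\|f_J^\circ\|)+o_P(1),$$

with $C_1$ independent of $f$. For $\Lambda\ge4C_1$, identity (13) below gives

$$\sigma_n^2-W_n-B_n\le2C_1\|f_J^\circ\|W_n^{1/2}-\tfrac12\Lambda\|f_J^\circ\|^2+o_P(1)\le2C_1^2W_n/\Lambda+o_P(1).$$

The lower limit of the coverage is thus at least $2\Phi\{z(1+2C_1^2/\Lambda)^{-1/2}\}-1\ge1-\alpha-C/\Lambda$. ∎

## Appendix C. Proofs of the Corollaries

Corollary 4.3 follows directly from Theorems 4.1 and 4.2.

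**Corollary 5.1.** In class $a$ and stratum $h$, the design score is $(w_h/\lambda_h)(e_a-\nu_h)$. By affine independence, it is an injective affine image of the stratum indicator vector. Hence (C) says that the random vector

$$P_{a0}(\cdot)+P_{a1}(\cdot\mid y)-P_{a1}(\cdot)\in\mathbb R^H$$

is below the stratum indicator under $P_{a0}$ in convex order.

This forces the vector to lie in the probability simplex, as is seen by taking $\psi$ to be the distance to the simplex. Conversely, if it lies in the simplex, drawing a stratum from it gives a martingale coupling. Its coordinates sum to one, so membership in the simplex is exactly (7).

Under the additional hypothesis, (7) is equivalent to $P_{a1}(h)\le P_{a0}(h)$ for all $h$. This holds exactly when the two distributions are equal. ∎

**Corollary 5.2.** On class $a$, $\omega$ equals $we_a$ plus a constant. So $U_a$ and $V_a$ are the stated scalars multiplied by $\Pi e_a$. This proves (i).

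For (ii), put $p_a=E_{a1}y$. The restrictions are $\sum_ab_a\operatorname{logit}p_a=0$ for $b$ orthogonal to the columns of the design matrix. The intercept gives $\sum_ab_a=0$. The corresponding component of $\Gamma g$ is

$$\sum_ab_ag_a\operatorname{cov}_{a1}(w,y)/\{p_a(1-p_a)\}.$$

Thus $g_a=p_a(1-p_a)/\operatorname{cov}_{a1}(w,y)$ defines a vector in $\mathcal G$ with no zero coordinate. Hence $\Pi e_a\ne0$ for all $a$, and the criterion is unchanged.

For (iii), we have $\Sigma(f)=\mu(wf^2)-\mu(f)^2$ in this design. For a centered cell function, (4) and the constraint in (5) give

$$\mathcal V(f)-\mathcal W(f)=\sum_a\Big[\mu_{a0}E_{a1}\{(w/\bar r_a-\bar w_{a0}+\bar w_{a1})f^2\}-\sum_{c\text{ in class }a}f(c)^2\,e_a^\top D_q(1_c)\Big],$$

with every term on the right evaluated at the pilot. By the hypothesis and Lemmas D.2(a) and D.3, this is at least $-O_P(J^{-4})\|f\|_\infty^2$. The lower bound on cell masses gives $\|f\|_\infty^2\le CJ^2\|f\|^2$. So $Q_-$ has operator norm $O_P(J^{-2})$. Since $\ell=0$, (11) gives the claim. ∎

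## Appendix D. Enabling Lemmas

The first lemma adapts the diffuse-prior argument of local asymptotic minimax theory, due to Hájek and Le Cam, to coverage probabilities.

**Lemma D.1.** *Assume (A1)–(A4). Let $g_1,\dots,g_p\in\mathcal G$ be $\Sigma$-orthonormal, with $p\ge1$. Let $f_0,\dots,f_p$ be bounded and let $\eta>0$. There is $c>0$ such that every procedure that has budget $L$ and satisfies (8) has deficit $\delta\ge c/(1+L)$.*

*Proof.* **A local family.** For $u\in\mathbb R^p$ put $g_u=\sum_lu_lg_l$. Tilt $P_h$ by the density

$$1+n^{-1/2}g_u^\top\omega+\lambda_h^{-1}\vartheta_n^\top\{t_{h1}(\rho)-E\,t_{h1}(\rho)\}.$$

This adds $n^{-1/2}\Sigma(\varphi,g_u)+\Sigma(\varphi,\rho)\vartheta_n$ to $\mu(\varphi)$. We have $\Sigma(\rho,g_u)=0$, and $\Sigma(\rho,\rho)$ is invertible. The implicit function theorem therefore supplies $\vartheta_n=O(n^{-1})$ for which the restrictions hold. We obtain a local sequence $P_{n,u}$.

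Put $Z_{n,l}=\sqrt n(\hat\mu-\mu)(g_l)$. Under $P$, $Z_n\rightsquigarrow N(0,I)$, and the log likelihood ratio is $u^\top Z_n-|u|^2/2+o_P(1)$. For bounded $f$,

$$\sqrt n\{\tau_{P_{n,u}}(f)-\tau(f)\}\to b^\top u,\qquad b_l=\Sigma(\zeta_f,g_l).$$

**Passing to the limit.** For each pair $(f,l)$ among $(f_0,1),(f_1,1),(f_2,2),\dots,(f_p,p)$, consider

$$\Delta_n=\bar\tau(f)-\tau(f),\qquad F_n=\sqrt n\Delta_n,\qquad Y_n=n\bar W(f,g_l),\qquad S_n=nT(f).$$

The variables $\Delta_n$ and $Y_n$ are bounded by constants that do not depend on the procedure. Regard $F_n$ and $S_n$ as elements of the compact spaces $[-\infty,\infty]$ and $[0,\infty]$. Along a subsequence, all these variables and $Z_n$ converge jointly under $P$ to a law $\mathbb Q_0$.

By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), they converge under $P_{n,u}$ to the law $\mathbb Q_u$ given by $d\mathbb Q_u=\exp(u^\top Z-|u|^2/2)\,d\mathbb Q_0$. The budget gives $E_uS\le C(1+L)$ for every $u$. Also, $\Delta=0$ almost surely on $\{|F|<\infty\}$.

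For small $\varepsilon>0$, the function $g_l+\varepsilon f$ is nondegenerate. Because $g_l$ is never imputed,

$$nT(g_l+\varepsilon f)=n\hat v(g_l)+2\varepsilon Y_n+\varepsilon^2S_n\rightsquigarrow X:=1+2\varepsilon Y+\varepsilon^2S\ge0.$$

The coverage event is closed, so the portmanteau theorem gives

$$\mathbb Q_u\{|Z_l+\varepsilon F-(e_l+\varepsilon b)^\top u|\le zX^{1/2}\}\ge1-\alpha-\delta\quad\text{for all }u.\tag{12}$$

**Averaging.** Give $u$ the prior $N\{0,(\varepsilon^{-2}-1)I\}$, and take probabilities and expectations under the resulting mixture. Given all the limit variables, $u$ is normal with covariance $(1-\varepsilon^2)I$. Thus $(e_l+\varepsilon b)^\top u$ has conditional variance

$$\sigma^2=(1-\varepsilon^2)|e_l+\varepsilon b|^2=1+2\varepsilon b_l+O(\varepsilon^2).$$

An interval of given length has the most normal probability when centered at the mean. Since $X$ is finite almost surely, the conditional probability of the event in (12) is at most $1\{|F|<\infty\}\Psi(X/\sigma^2)$, where $\Psi(s)=2\Phi(z\sqrt s)-1$.

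The function $\Psi$ is increasing and strictly concave, with $\Psi(0)=0$. Hence $c_0=\Psi(1)-\Psi'(1)>0$, and for $s\ge0$,

$$1\{|F|<\infty\}\Psi(s)\le1-\alpha+\Psi'(1)(s-1)-c_01\{|F|=\infty\}.$$

Taking expectations and using (12),

$$c_0\Pr(|F|=\infty)-\delta\le\Psi'(1)\,\sigma^{-2}\{2\varepsilon E(Y-b_l)+C\varepsilon^2(1+L)\}.$$

Put $\varrho=\varepsilon(1+L)+\delta/\varepsilon$. For small $\varepsilon$ we have $1/2\le\sigma^2\le2$. As $Y$ and $\Delta$ are bounded, the last display implies

$$E(Y-b_l)\ge-C\varrho,\qquad E|\Delta|\le C\Pr(|F|=\infty)\le C'\varrho.$$

The limit of inequality (8) holds almost surely under $\mathbb Q_0$, and hence under the mixture. Taking its expectation gives $\eta\le C_2\varrho$. Choose $\varepsilon=c_1/(1+L)$, with $c_1$ small and $C_2c_1\le\eta/2$. Then $\delta\ge\eta\varepsilon/(2C_2)$. ∎

In the remaining lemmas, $O_*(a_n)$ means $O_P(J^\kappa a_n)$ for some fixed $\kappa$, and probabilities refer to $P$.

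**Lemma D.2.** *Assume (A1)–(A4) and $m\to\infty$.*

*(a) Uniformly over kernels $q$ and cell functions $|f|\le1$, the quantities*

$$\mu(rf),\quad\mu\{(1-r)f^q\},\quad D_q(f),\quad\Sigma(f^q),\quad\Sigma(\zeta_f),\quad\Sigma(\zeta_f,\rho),\quad\Sigma(\rho,\rho)$$

*and the first and second moments of the PSU totals of cells and types differ from their pilot versions by $O_*(m^{-1/2})$. The same holds for the full sample, with $n$ in place of $m$. With probability tending to one, every cell has respondent mass at least $J^{-2}/2$ under $\mu$, $\tilde\mu$ and $\hat\mu$.*

*(b) The matrices $\tilde\Gamma-\tilde\Sigma(\tilde\rho,\chi)$, $\tilde\Gamma^+-\Gamma^+$ and $\tilde\Pi-\Pi$ are $O_P(m^{-1/2})$.*

*(c) For the kernel chosen in (5), with probability tending to one, each of $|\ell(f)|^2$, $\mathcal W(f^\circ)$, $\tilde\Sigma(\tilde\zeta_{f^\circ})$ and $Q_\pm(f)$ is at most $C\|f^\circ\|^2$ for all cell functions. Uniformly over $|f|\le1$, with $g=f-f^\circ$,*

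$$\mathcal V(f)+Q_-(f)=\mathcal W(f)+Q_+(f)-2g^\top\tilde\Pi\tilde D_q(f)+O_P(m^{-1/2}).\tag{13}$$

*(d) For fixed bounded $f(x,y)$, the quantities $\mu\{r(f-f_J)^2\}$, $\hat\mu\{r(f-f_J)^2\}$ and $\|\hat f-f_J\|_\infty$ are $o_P(1)$.*

*Proof.* (a) List the PSU totals of $\varphi$, of the unmerged respondent cells and of the nonrespondent types. Add their pairwise products and the sum of $w^2$ over each type. This is a deterministic list of polynomially many (in $J$) bounded statistics. The sum of the absolute errors of their pilot means is therefore $O_*(m^{-1/2})$.

By (A2), each stated quantity is a locally Lipschitz function of these means and of the $\lambda_h$. The Lipschitz constant is polynomial in $J$, uniformly in $q$, $f$ and the choice of merged cells. The full sample is handled identically. The last claim follows from the merging rule, since the heaviest cell of class $a$ has pilot mass at least $\tilde\mu_{a1}/J$.

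(b) We have $\tilde\Sigma(\tilde\rho,\chi)=\Gamma+O_P(m^{-1/2})$. By Weyl's inequality, thresholding recovers the rank of $\Gamma$ with probability tending to one, and changes the matrix by $O_P(m^{-1/2})$. The Moore–Penrose inverse is locally Lipschitz on matrices of fixed rank, and $\Pi=I-\Gamma^+\Gamma$.

(c) The constraint in (5) gives $\tilde\mu[\{(f^\circ)^q\}^2]\le C\|f^\circ\|^2$. By (A2), the same bound holds for $\tilde\mu(\tilde\zeta_{f^\circ}^2)$. Note that $\tilde D_q(f)=\tilde D_q(f^\circ)$. Inequality (1), the Cauchy–Schwarz inequality and (b) now bound $\ell(f)$, $\mathcal W(f^\circ)$ and $\mathcal V(f^\circ)$. They therefore bound the operator norms of $Q_\pm$.

Since $\tilde\zeta_g=g^q=g$ and $\ell(g)=0$, expanding $f=g+f^\circ$ gives

$$\mathcal V(f)-\mathcal W(f)=Q_+(f)-Q_-(f)+2g^\top\{\tilde\Sigma(\tilde\rho,\chi)^\top\ell(f)-\tilde D_q(f)\}.$$

Equation (13) follows from (b) and $\tilde\Gamma^\top(\tilde\Gamma^\top)^+=I-\tilde\Pi$.

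(d) Before merging, the first quantity tends to zero by martingale convergence. Merging moves mass $O_P(J^{-1})$, so it increases that quantity by at most $O_P(J^{-1})$. For the other two quantities, add the PSU totals of $rf^2$, and of $rf$ on each unmerged cell, to the list in (a), and use the lower bound on cell masses. ∎

**Lemma D.3.** *Under the assumptions of Lemma D.2 and (C), the optimal value of (5) is $O_P(J^{-4})$. Consequently $\tilde\Pi\tilde D_q(f)=O_P(J^{-4})$, uniformly over cell functions $|f|\le1$.*

*Proof.* Fix $a$, and take a coupling $(U,V)$ of $U_a$ and $V_a$ with $E(V\mid U)=U$. Given $(U,V)$, independently draw $y^*$ from $P_{a1}(\cdot\mid U_a=U)$ and a nonrespondent record from $P_{a0}(\cdot\mid V_a=V)$. These have the marginal laws $P_{a1}$ and $P_{a0}$, and $E(V\mid y^*)=U_a(y^*)$.

Holding the cells fixed, put $q_0(c\mid o)=\Pr(y^*\in c\mid o)$. Then $E_{a0}\,q_0(c\mid o)=P_{a1}(c)$, and (4) gives

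$$\Pi D_{q_0}(1_c)=\mu_{a0}E[\{q_0(c\mid o)-1_c(y^*)\}V].$$

The expression in braces has mean zero given $o$, and its absolute values sum over $c$ to at most two. The vector $V$ varies by $O(J^{-4})$ within a type. Hence $\sum_c|\Pi D_{q_0}(1_c)|_1=O(J^{-4})$.

By Lemma D.2(a),(b), the objective in (5) at $q_0$ is $O_P(J^{-4})$, and the constraints are violated by $O_*(m^{-1/2})$ in total. Compose $q_0$ with the keep-or-redraw rule of Step 4, taking $\tilde P_{a1}$ as the target for its pilot marginal. The resulting kernel is feasible. It moves pilot mass $O_*(m^{-1/2})$, so it changes the objective by $O_*(m^{-1/2})=o_P(J^{-4})$. The final claim follows by linearity in $f$. ∎
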